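\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\textit{Part #1: #2}\par\nobreak\smallskip\noindent}

\title{A Short Proof of Tracking in\\ On-line Non-Convex Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Massicot and Marecek states that, for small enough momentum, an ordinary differential equation (ODE) tracks the local minima of a time-varying non-convex constrained problem. We give a short proof, in which existence, confinement and accuracy of the solution all follow from the monotonicity of one explicit function. The minima may be degenerate or non-isolated, and the objective need not be differentiable in time.
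\end{abstract}

\section{Introduction}

When the data of an optimization problem drift, one would rather follow a local minimum than compute it afresh at each instant. Massicot and Marecek \cite{MM} studied this task for the problem
\begin{align}
\label{eq:problem}
\inf_{x\in\R^n} &~ f(x,t)\\
\text{s.t. } &~ h(x,t)=0 \notag\\
&~ g(x,t)\le 0, \notag
\end{align}
with $p$ equalities, $q$ inequalities and no convexity. They consider a moving region, called a contracting basin, in which the critical points are exactly the minimizers. Their main result \cite[Theorems 21 and 22]{MM} concerns a projected-gradient ODE with a momentum parameter $\alpha$. Given a compact time interval, a precision $\epsilon$ and a reaction time $\nu$, it says that for all small $\alpha$, a solution that starts below the rim of the basin
\begin{itemize}
\item exists on the whole interval,
\item never leaves the basin,
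\item is within $\epsilon$ of the best value in the basin once time $\nu$ has elapsed.
\end{itemize}

We prove this result in full by a direct argument. Beyond calculus and compactness, we use only Peano's existence theorem. The argument also shows that the coercivity assumed in \cite{MM} can be dropped.

\section{Related Work}

That a fast system follows a slowly moving stable equilibrium is the content of Tikhonov's theorem \cite{Tikhonov,LST}. There are versions for moving attracting sets \cite{PP,Artstein}. Results of this kind contain the main difficulty of our problem, and we invoke none of them.

In non-convex optimization, the ODE below is due to Fattahi et al.\ \cite{Fattahi}. The proof of tracking in \cite{MM} follows the pattern of singular perturbation theory. It shows that the basin moves continuously, by the implicit function theorem and five lemmas on correspondences. It proves convergence of the flow with time frozen, and makes this uniform by the maximum theorem. It then rescales time, compares the true and frozen flows by Gr\"onwall's lemma, and chains the comparison over about $1/\alpha$ windows. The comparison differentiates the vector field in time, which takes more regularity than the theorem assumes. Our proof needs none of these steps.

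We know of no other proof in this generality. The closest direct argument is the Lyapunov analysis of the same ODE by Ding, Lavaei and Arcak \cite{DLA}, which assumes second-order sufficient conditions and differentiability in time. Primal-dual dynamics have also been analysed under second-order and temporal regularity conditions \cite{Tang,VC}. Saoud \cite{Saoud} allows non-isolated equilibria, but requires them to move with locally integrable speed and assumes a quantitative decay condition. Agostiniani, Rossi and Savar\'e \cite{ARS} describe singular limits of gradient flows with degenerate critical points, including their jumps, under a bound on the time derivative of the energy. Example~\ref{ex:rough} below falls under the theorem of \cite{MM} but outside these settings.

The devices we combine are classical. Trapping a solution by a function that decreases on a band between two levels is the usual proof of ultimate boundedness \cite[Section 4.8]{Khalil}. Prescribing the transient by a shrinking error bound is the idea of funnel control \cite{IRS}. Smoothing a Lyapunov function while keeping its decrease is standard \cite{Wilson}, and we do it with Steklov's time average. Our uniqueness argument is the usual one for sweeping processes with prox-regular sets, see e.g.\ \cite{ANT}. Our contribution is a choice of function for which these devices give the whole theorem at once.

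\section{Our Approach}

Suppose first that there are only equalities. Write $J$ for the Jacobian of $h$ in $x$, and $h'$ for $\partial_t h$. Wherever $J$ has full row rank, let
\[
\theta \triangleq J^\top(JJ^\top)^{-1},
\qquad
\eta \triangleq (I_n-\theta J)\nabla_x f .
\]
The equation of \cite{Fattahi,MM} is
\begin{equation}
\dot x=-\frac1\alpha\,\eta(x,t)-\theta(x,t)\,h'(x,t).
\tag{ODE}\label{eq:ode}
\end{equation}

Let $f^*(t)$ be the best value in the basin, and let $a$ bound the initial optimality gap. We subtract from the gap an allowance that falls from $a$ to $0$ during the reaction time:
\begin{equation}
\label{eq:G}
G(x,t)\triangleq f(x,t)-f^*(t)-a\max\Big\{0,\;1-\frac{t-t_0}{\nu}\Big\}.
\end{equation}
Initially $G\le0$, and all three conclusions follow if $G$ never reaches $\epsilon$. To reach $\epsilon$, a solution must cross the band $\epsilon/2\le G\le\epsilon$. This band is compact and has no critical point, so for small $\alpha$ the descent term of \eqref{eq:ode} outweighs everything else on it. Since $G$ is only continuous in time, we carry out this last step on a short time average of $G$. The length of the average is fixed before $\alpha$ is chosen.

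\section{Structural Results}

\subsection{Assumptions}

Until Theorem~\ref{thm:ineq} we take $q=0$, and write $\M(t)\triangleq\{x: h(x,t)=0\}$.

\begin{assumption}[Smoothness]
\label{as:smooth}
The functions $f$ and $h$, their first and second derivatives in $x$, and $h'$ exist and are continuous on $\R^n\times\R_+$.
\end{assumption}

\begin{assumption}[LICQ]
\label{as:licq}
The matrix $J(x,t)$ has full row rank whenever $x\in\M(t)$.
\end{assumption}

These are the hypotheses of \cite{MM}, with continuity understood jointly in $(x,t)$ as in the proofs there. We have left out coercivity, which we do not use, and feasibility, which is implied by the existence of a basin.

\subsection{First Definitions}

A point $x\in\M(t)$ is \emph{critical} if $\eta(x,t)=0$, that is, if $\nabla_x f$ is a linear combination of the constraint gradients. For $V\subset\R^n\times\R$, let $V(t)\triangleq\{x:(x,t)\in V\}$.

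\begin{definition}[Contracting basin]
\label{def:basin}
Let $I_0\subset\R_+$ be an open interval. An open set $V\subset\R^n\times I_0$ is a \emph{basin} if, for each $t\in I_0$,
\begin{enumerate}
\item the sets $V(s)$ lie in one bounded set for all $s$ near $t$,
\item each open set containing $\overline{V(t)}$ contains $\overline{V(s)}$ for all $s$ near $t$,
\item the compact set $K(t)\triangleq\overline{V(t)}\cap\M(t)$ is not empty.
\end{enumerate}
Let $f^*(t)\triangleq\min_{K(t)}f(\cdot,t)$. The basin is \emph{contracting} if, for each $t\in I_0$, the minimizers of $f(\cdot,t)$ on $K(t)$ are exactly the critical points that lie in $V(t)$.
\end{definition}

In \cite{MM}, $K(t)$ must also equal the closure of $V(t)\cap\M(t)$. We do not need this. Condition 3 is implicit there, as $f^*$ has to be defined.

\begin{definition}[$\epsilon$-tracking within $\nu$-time]
\label{def:track}
Let $V$ be a contracting basin and $I=[t_0,t_1]\subset I_0$. A \emph{starting set} is a set
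\[
\hat K=\{x\in K(t_0): f(x,t_0)\le\hat f\},\qquad \hat f\ge f^*(t_0),
\]
that is contained in $V(t_0)$. The parameter $\alpha$ allows for \emph{$\epsilon$-tracking within $\nu$-time} from $\hat K$ if, for every $x_0\in\hat K$,
\begin{enumerate}
\item \eqref{eq:ode} has exactly one solution $x$ on $I$ with $x(t_0)=x_0$,
\item $x(t)\in K(t)$ for all $t\in I$,
\item $f(x(t),t)-f^*(t)\le\epsilon$ for all $t\in[t_0+\nu,t_1]$.
\end{enumerate}
\end{definition}

A level $\hat f\ge f^*(t_0)$ gives a starting set precisely when it is below every value of $f(\cdot,t_0)$ on the rim $K(t_0)\setminus V(t_0)$. The set $\hat K(t_0)$ of \cite{MM} is one such choice, and we allow any.

\begin{example}
\label{ex:rough}
Let $w$ be continuous and nowhere differentiable, and let $f(x,t)=(x-w(t))^4$, without constraints. Then $V(t)=(w(t)-1,w(t)+1)$ defines a contracting basin. Its minimizer is degenerate at all times and has unbounded variation on every interval.
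\end{example}

\subsection{Solutions in a Basin}

We use Peano's theorem in the following form \cite[Chapter II, Theorems 2.1 and 3.1]{Hartman}. \emph{If $F$ is continuous on an open set $\Omega\subset\R^n\times\R$, then through each point of $\Omega$ there is a solution of $\dot x=F(x,t)$, defined on an open interval $(\omega_-,\omega_+)$ and with graph in $\Omega$, such that $(x(t),t)$ leaves every compact subset of $\Omega$ as $t\to\omega_+$.} We call such a solution maximal, and apply this to \eqref{eq:ode} on the open set
\[
\Omega\triangleq\{(x,t)\in V: J(x,t)\text{ has full row rank}\}.
\]
By Assumption~\ref{as:licq}, $\Omega$ contains every feasible point of $V$.

As $J\theta=I_p$ and $J\eta=0$, every solution of \eqref{eq:ode} satisfies
\begin{equation}
\label{eq:feas}
\frac{\mathrm d}{\mathrm dt}h(x(t),t)=J\dot x+h'=0 .
\end{equation}
Hence a maximal solution through a feasible point of $V$ satisfies
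\begin{equation}
\label{eq:inK}
x(t)\in V(t)\cap\M(t)\subset K(t)\qquad\text{for all }t\in(\omega_-,\omega_+).
\end{equation}

We need one lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:basin}
Let $V$ be a contracting basin. For each compact interval $I\subset I_0$, the set $\K_I\triangleq\{(x,t): t\in I,\ x\in K(t)\}$ is compact. Moreover, $f^*$ is continuous on $I_0$.
\end{lemma}

\subsection{The Main Result}

\begin{theorem}[Tracking with Equalities; {\cite[Theorem 21]{MM}}]
\label{thm:eq}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:licq} hold. Fix a contracting basin $V$, an interval $I=[t_0,t_1]\subset I_0$, a starting set $\hat K$, and $\epsilon,\nu>0$. There is $\bar\alpha>0$ such that each $\alpha\in(0,\bar\alpha]$ allows for $\epsilon$-tracking within $\nu$-time from $\hat K$.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

As in \cite{MM}, inequalities are handled by squared slacks. Problem \eqref{eq:problem} becomes
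\begin{align}
\label{eq:slack}
\inf_{x\in\R^n,\ z\in\R^q} &~ f(x,t)\\
\text{s.t. } &~ h(x,t)=0 \notag\\
&~ g_j(x,t)+z_j^2=0,\quad j=1,\dots,q, \notag
\end{align}
and \eqref{eq:ode}, basins and tracking refer to \eqref{eq:slack}, in the variable $(x,z)$.

\begin{theorem}[Tracking with Inequalities; {\cite[Theorem 22]{MM}}]
\label{thm:ineq}
Suppose that Assumption~\ref{as:smooth} holds with $(h,g)$ in place of $h$. Suppose also that, at each feasible point of \eqref{eq:problem}, the gradients of the equalities and of the active inequalities are linearly independent. Then the conclusion of Theorem~\ref{thm:eq} holds for every contracting basin, interval $I$, starting set and $\epsilon,\nu>0$.
\end{theorem}

\begin{proof}
Problem \eqref{eq:slack} satisfies Assumption~\ref{as:smooth}. The check of Assumption~\ref{as:licq} is standard, cf.\ \cite{DW}. At a feasible point, take a vanishing combination of the constraint gradients, with coefficients $\mu_i$ for $h_i$ and $\kappa_j$ for $g_j+z_j^2$. Its $z$-components give $\kappa_jz_j=0$, so $\kappa_j=0$ whenever $g_j<0$. Its $x$-components then involve only equalities and active inequalities, so all coefficients vanish. Thus Theorem~\ref{thm:eq} applies.
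\end{proof}

One may also give the basin in the variable $x$ alone. In Definition~\ref{def:basin}, let $\M(t)$ be the feasible set of \eqref{eq:problem}, and call $x$ critical if $\nabla_xf$ lies in the span of the gradients of the equalities and active inequalities. By the computation above, this holds exactly when the feasible lifts $(x,z)$ are critical for \eqref{eq:slack}. Shrink $I_0$ around $I$ so that the slacks of all points of all $K(t)$ lie in one open ball $Z$. Then $V(t)\times Z$ defines a contracting basin for \eqref{eq:slack} with the same $f^*$, and starting sets lift to starting sets. So Theorem~\ref{thm:ineq} covers this reading too. One cannot, however, count only Karush--Kuhn--Tucker (KKT) points as critical:

\begin{example}
Minimize $(x-1)^2$ subject to $-x\le0$, with $V(t)=(-1,3)$ and $\hat f=2$. The only KKT point is the minimizer $x=1$. Yet $0\in\hat K$, and $(x,z)=(0,0)$ is an equilibrium of \eqref{eq:ode} for every $\alpha$.
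\end{example}

\section{Conclusions}

The tracking theorem of \cite{MM} reduces to the fact that a fast descent cannot climb through a compact band free of critical points. A falling allowance lets one band control both the initial transient and the later motion, and a time average removes the need for time derivatives of the objective. It would be interesting to see whether the same function yields step-size guarantees for the discrete algorithm proposed in \cite{MM}.

\appendix

\section{On the compactness of $\K_I$ and continuity of $f^*$}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basin}]
Take a sequence $(x_k,s_k)$ in $\K_I$. By condition 1 of Definition~\ref{def:basin}, a subsequence converges to some $(x,t)$ with $t\in I$. Condition 2 gives $x\in\overline{V(t)}$, and continuity gives $h(x,t)=0$. So $(x,t)\in\K_I$, and $\K_I$ is compact.

Now let $s_k\to t$ in $I_0$, and let $x_k$ minimize $f(\cdot,s_k)$ on $K(s_k)$. By the compactness just proved, every subsequence of $(x_k)$ has a cluster point in $K(t)$. Hence $\liminf_k f^*(s_k)\ge f^*(t)$.

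Conversely, a minimizer at time $t$ lies in $V(t)$, as the basin is contracting. Let $y$ be a maximal solution through it, with $\alpha=1$. By \eqref{eq:inK}, for large $k$,
\[
f^*(s_k)\le f(y(s_k),s_k)\longrightarrow f(y(t),t)=f^*(t). \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:eq}}
\label{app:main}

\begin{proof}
We may decrease $\nu$ and $\epsilon$, since this strengthens the claim. Let $a=\hat f-f^*(t_0)\ge0$, and let $B=\K_I\setminus V$ be the rim of the basin. By Lemma~\ref{lem:basin}, $B$ is compact and $f-f^*$ is continuous.

\proofpart{1}{Staying below the rim}
The compact set $\{(x,t)\in B: f(x,t)-f^*(t)\le a\}$ has no point with $t=t_0$, because $\hat K\subset V(t_0)$. Decrease $\nu$ so that it has no point with $t\le t_0+\nu$, and define $G$ on $\R^n\times I_0$ by \eqref{eq:G}.

Then $G>0$ on $B$. For $t\le t_0+\nu$ this follows from the choice of $\nu$, and for later $t$ it holds because all minimizers lie in $V(t)$. Decrease $\epsilon$ so that $G>\epsilon$ on $B$. The compact set
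\[
D\triangleq\{(x,t)\in\K_I: G(x,t)\le\epsilon\}
\]
then consists of feasible points of $V$, so $D\subset\Omega$.

\proofpart{2}{The Lyapunov function}
The points of the compact band $S\triangleq\{(x,t)\in D: G(x,t)\ge\epsilon/2\}$ lie in $V$ and are not minimizers, so they are not critical. Since $I_n-\theta J$ is symmetric and idempotent,
\[
\nabla_x f^\top\eta=\|\eta\|^2>0\quad\text{on }S .
\]
For $\delta>0$ with $t_1+\delta\in I_0$, let
\[
W(x,t)\triangleq\frac1\delta\int_t^{t+\delta}G(x,s)\,\mathrm ds .
\]
This function is continuously differentiable near $\R^n\times I$, with
\[
\partial_tW=\frac{G(x,t+\delta)-G(x,t)}{\delta},
\qquad
\nabla_xW=\frac1\delta\int_t^{t+\delta}\nabla_xf(x,s)\,\mathrm ds .
\]
As $\delta\to0$, uniform continuity on compact sets gives $W\to G$ and $\nabla_xW\to\nabla_xf$, uniformly on $S$. We can therefore fix $\delta$, and then $\lambda,C>0$, such that on $S$,
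\begin{equation}
\label{eq:bounds}
|W-G|<\frac\epsilon4,
\qquad
\nabla_xW^\top\eta\ge\lambda,
\qquad
\partial_tW-\nabla_xW^\top\theta h'\le C .
\end{equation}
Set $\bar\alpha=\lambda/C$ and let $0<\alpha\le\bar\alpha$. Whenever a solution of \eqref{eq:ode} has $(x(t),t)\in S$,
\begin{equation}
\label{eq:decrease}
\frac{\mathrm d}{\mathrm dt}W(x(t),t)\le-\frac\lambda\alpha+C\le0 .
\end{equation}

\proofpart{3}{The band is never crossed}
Let $x$ be a maximal solution with $x(t_0)=x_0\in\hat K$, so that $G(x_0,t_0)\le0$. By \eqref{eq:inK}, $(x(t),t)\in\K_I$ for all $t\in I$ with $t<\omega_+$. Suppose that $G(x(t),t)$ reaches $\epsilon$ at such a time. Let $u$ be the first time it does, and let $s$ be the last time before $u$ at which it equals $\epsilon/2$. The solution is in $S$ throughout $[s,u]$, so \eqref{eq:bounds} and \eqref{eq:decrease} give
\[
\frac{3\epsilon}4<W(x(u),u)\le W(x(s),s)<\frac{3\epsilon}4,
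\]
a contradiction.

Thus $(x(t),t)$ stays in the compact set $D\subset\Omega$ for all $t\in I$ with $t<\omega_+$, and maximality forces $\omega_+>t_1$. So $x$ exists on $I$, where $x(t)\in K(t)$ and $G(x(t),t)\le\epsilon$. For $t\ge t_0+\nu$, the last inequality reads $f(x(t),t)-f^*(t)\le\epsilon$.

\proofpart{4}{Uniqueness}
If $h'$ is locally Lipschitz in $x$, so is the vector field, and uniqueness is standard. Assumption~\ref{as:smooth} does not grant this, so we argue directly. Let $y$ be another solution on $I$ with $y(t_0)=x_0$, and put $d=x-y$. By \eqref{eq:feas} both solutions are feasible, so Taylor's formula for $h(\cdot,t)$ shows that $J(x,t)d$ and $J(y,t)d$ are $O(\|d\|^2)$, uniformly on $I$. By \eqref{eq:ode},
\[
\dot x=-\tfrac1\alpha\nabla_xf(x,t)+J(x,t)^\top\mu_x(t)
\]
for a continuous function $\mu_x$, and likewise for $y$. Hence, for some constant $L$,
\[
d^\top\dot d=-\tfrac1\alpha d^\top\big(\nabla_xf(x,t)-\nabla_xf(y,t)\big)+\mu_x^\top J(x,t)d-\mu_y^\top J(y,t)d\le L\|d\|^2 .
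\]
So $e^{-2Lt}\|d\|^2$ is non-increasing. It vanishes at $t_0$, and therefore $x=y$.
\end{proof}

\end{document}
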